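# Where Should the Server's Gradient Go? Client-Side versus Server-Side Correction in Hybrid Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hybrid federated learning (FL), the server uses a gradient computed on its own data to compensate for absent clients. It can send this gradient to the clients for use in local training, or keep it and apply it during aggregation. Existing analysis gives the two designs the same rate. We show that they are polynomially separated for non-convex losses. Let the objective be $L$-smooth with initial gap $\Delta$, and let the clients have root-mean-square Hessian dissimilarity $\delta$. In each round $M$ of $N$ clients participate, and the server makes $E\le\sqrt{L/\delta}$ exact first-order queries. Among linear-span protocols, client-side correction finds an $\epsilon$-stationary point in $\Theta(1+\delta\Delta/\epsilon^2)$ rounds. Up to one logarithmic factor, the complexity of server-side correction is

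$$1+\frac{\delta\Delta}{\epsilon^2}+\min\left\{\frac NM+\frac{\sqrt N}{M}\frac{\delta\Delta}{\epsilon^2},\ \ \frac{\sqrt{L\Delta}}{E\epsilon}+\Big(\frac{L\delta^2}{ME^2}\Big)^{1/3}\frac{\Delta}{\epsilon^2}\right\}.$$

The lower bound allows unlimited local steps, uploads and memory. The upper bound comes from a new method that rebuilds the server's gradient out of client gradients.

**Index Terms:** Federated learning, partial participation, control variates, round complexity.

## I. Introduction

Federated learning trains a model on data held by many clients, few of which are available in any round. In hybrid FL the server also holds data that represent the whole population. Its gradient therefore contains information that the current cohort lacks.

Bian, Wang, Yang, Shen and Xu [1] propose two ways of using this gradient. FedCLG-C sends it to the clients, which add it to every local step. FedCLG-S keeps it at the server, asks each client for an extra upload, and corrects the aggregate. The two receive the same rate in [1, Corollaries 2 and 3]. That paper expects a marginal advantage for FedCLG-C under strong heterogeneity, and otherwise recommends choosing by available bandwidth.

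This suggests a question about the two designs rather than the two algorithms: *can a server that keeps its gradient to itself make up for it by processing more uploads?* The bounds in [1] cannot decide this. Their step-size conditions leave a term of order $L\Delta/T$ after $T$ rounds, so they never improve on gradient descent. The question matters when local training should help, that is, when the clients have similar curvature and take many steps.

We show that the answer is no, and we determine the size of the gap. Our contributions are the following.

- We prove a lower bound for all linear-span protocols with server-side correction, including FedCLG-S, CLG-SGD and the baseline SCAFFOLD+ of [1]. With many clients it is $\Omega(\sqrt{L\Delta}/(E\epsilon))$ even if all clients have identical Hessians. In that case client-side correction needs $O(1)$ rounds.
- We give a server-side protocol that matches the bound up to a logarithm. For fixed $M$ and $E$ and large $N$, the optimal coefficient of $\Delta/\epsilon^2$ is $L^{1/3}\delta^{2/3}$. It lies between the coefficient $\delta$ of client-side correction and the coefficient $L$ of gradient descent.
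- We show that the separation persists when the server's gradient is moderately noisy.

Section II reviews earlier work. Section III defines the protocols and states the lower bound. Sections IV and V present and analyze the algorithms, and Section VI concludes. Proofs are in the appendices.

## II. Related Works

### A. Hybrid Federated Learning

CLG-SGD [2] and federated learning with server learning [3] follow aggregation with gradient steps at the server. Mixed FL [4] considers both parallel server training and the transfer of server gradients to clients. Like [1], these works prove upper bounds for particular methods. We know of no lower bound that separates the two placements of the server's gradient.

### B. Variance Reduction and Similarity

SCAFFOLD [5] and FedVARP [6] build control variates from client gradients. Corrected local training benefits from Hessian similarity, as shown for DANE [7], for Mime [8] and in [9]–[11]. Without server data, the guarantees under partial participation grow with $N$ or with the dissimilarity of the client gradients. Rates with the $\sqrt N$ dependence of the first branch of our minimum appear in [10].

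Given accurate gradients of the target and a $\delta$-similar helper function, the rate $O(\delta\Delta/\epsilon^2)$ is known [12]; see also [13]. Our client-side upper bound adapts these results and serves as the benchmark. The new results concern server-side correction.

### C. Lower Bounds and Techniques

The lower bounds of [9], [14] allow workers to move along any communicated vector, so they do not distinguish our two classes. Those of [17] concern FedAvg itself.

Our construction uses a chain of blocks [15], an odd–even split among clients [14], and rarely revealed links [16]. The new ingredient is the staircase inside each block.

Our algorithms use recursive gradient estimates and normalized steps [18], [19]. The search for gradients with a small average adapts conjugate-subgradient and Goldstein-type methods [20], [21], with bisection as in [22].

## III. Problem Formulation and Server-Side Correction

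### A. Problem Formulation

The objective is $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$, and training starts at $0$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 1 (Smoothness).** The function $f$ is $L$-smooth and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Similarity).** Each $f_i-f$ is $\delta_i$-smooth, and $\frac1N\sum_i\delta_i^2\le\delta^2$.

Clients evaluate $f_i$ and $\nabla f_i$ exactly. An *exact* server evaluates $f$ and $\nabla f$. A *noisy* server obtains, once per round, a conditionally unbiased gradient of variance at most $\sigma^2/m_s$, where $m_s$ is the size of its dataset, as in [1].

At any moment, let $\mathcal G$ be the span of all gradients that the server has computed or received. Let $\mathcal G^c\subseteq\mathcal G$ be the span of those received from clients. A round has three steps.

1. The server makes at most $E\ge1$ adaptive queries at points of $\mathcal G$.
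2. A cohort of $M$ clients is drawn uniformly without replacement, independently of the past. The server broadcasts at most $E+1$ *start points* from $\mathcal G$.
3. Each cohort member makes any finite number of adaptive queries and uploads all the answers.

The output $\hat x$ lies in $\mathcal G$. Write $\mathcal G_i$ for the span of the gradients that client $i$ has computed so far in the current round. The two classes differ in where that client may query:

$$\begin{aligned}\text{client-side correction:}&\quad \text{a start point}+\mathcal G+\mathcal G_i,\\ \text{server-side correction:}&\quad \text{a start point}+\mathcal G^c+\mathcal G_i.\end{aligned}$$

All coefficients may be adaptive and random. Under server-side correction, the server's gradients decide where local training starts, but they are not added to local steps.

FedCLG-C belongs to the first class. FedCLG-S, CLG-SGD and SCAFFOLD+ belong to the second, with $E$ counting all server gradients in a round. The second class also allows server momentum, local momentum, proximal terms, and arbitrary linear control variates made from client gradients.

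Let $T_C$ and $T_S$ be the least numbers of rounds with which a protocol of each class guarantees $\Pr(\|\nabla f(\hat x)\|\le\epsilon)\ge2/3$ on every instance, in every dimension. Put

$$\kappa=\frac{L\Delta}{\epsilon^2},\qquad \rho=\frac{\delta\Delta}{\epsilon^2},\qquad P=\frac NM+\frac{\rho\sqrt N}{M},\qquad \Pi=\frac{\sqrt\kappa}{E}+\Big(\frac{\kappa\rho^2}{ME^2}\Big)^{1/3}.$$

The proofs use

$$\Phi(n)=1+\rho+n+\rho\sqrt{n/M},\qquad n_0=\min\left\{\frac{\sqrt\kappa}{E},\Big(\frac{\kappa\sqrt M}{\rho E^2}\Big)^{2/3}\right\},$$

with $1/0=\infty$. The number $n_0$ solves $\max\{n,\rho\sqrt{n/M}\}=\kappa/(E^2n)$, and the common value is the larger term of $\Pi$. Hence

$$\frac{\kappa}{E^2n_0}\le\Phi(n_0),\qquad \Phi\big(\min\{N/M,n_0\}\big)=\Theta\big(1+\rho+\min\{P,\Pi\}\big).\tag{1}$$

### B. The Limits of Server-Side Correction

**Theorem 1.** *Let $N\ge2$, $\kappa\ge2$ and $E^2\delta\le L$. Under Assumptions 1 and 2, even with an exact server,*

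$$T_C=\Omega(1+\rho),\qquad T_S=\Omega\big(1+\rho+\min\{P,\Pi\}\big).$$

*Proof.* See Appendix A. ∎

**Corollary 1.** *There are client losses that differ only by linear functions on which FedCLG-S, CLG-SGD and SCAFFOLD+ need $\Omega(\min\{N/M,\sqrt{L\Delta}/(E\epsilon)\})$ rounds, whatever their learning rates and numbers of local steps.*

**Remark 1.** In the hard instance, a typical client's loss is a sum of $k$ staircases, one per coordinate. The population loss adds a linear pull along the diagonal, which only the server and a few clients see. At a stationary point most coordinates must rest against a riser. The risers are staggered, so a point of the diagonal touches at most one. A client that can move along the diagonal finds them all in one round. Otherwise each point chosen by the server reveals at most one. The construction uses a gap of order $k^2\epsilon^2/L$, which permits $k$ of order $\sqrt\kappa$.

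**Remark 2.** The hard instances do not need diverging heterogeneity. They satisfy $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2=O(ML\Delta)$ for all $x$, uniformly in $\epsilon$. The cube-root term does use unequal $\delta_i$.

## IV. FedCal

Both versions of our method, FedCal, alternate *calibration* with corrected local training. Calibration returns a model $x$ and a vector $g\approx\nabla f(x)$.

Put $\theta=\epsilon/108$ and $\operatorname{dir}(v)=v/\|v\|$, with $\operatorname{dir}(0)=0$. The parameters are an integer $n\ge1$ and a radius $r>0$. Set $K=\lceil Lr/\theta\rceil$ and $H=\lceil\Delta/(nr\theta)\rceil$.

**Algorithm 1 (FedCal).** Start from $x=0$ and perform $H$ epochs, each as follows.

1. Calibrate from $x$, obtaining a new pair $(x,g)$.
2. Repeat the following two rounds $n$ times.
   - A uniformly chosen cohort member $i$ sets $y_0=x$ and, for $0\le j<K$, computes
   $$y_{j+1}=y_j-\tfrac rK\operatorname{dir}\big(\nabla f_i(y_j)-\nabla f_i(x)+g\big).$$
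   - A fresh cohort $\mathcal S$ evaluates gradients at $x$ and $y_K$. The server sets
   $$g\leftarrow g+\frac1M\sum_{l\in\mathcal S}\big(\nabla f_l(y_K)-\nabla f_l(x)\big),\qquad x\leftarrow y_K.$$

Output one of the $HnK$ local iterates $y_j$, $j<K$, uniformly at random.

### A. FedCal-C

The server keeps $x$ fixed and averages its own gradient there over $n$ rounds. The local update is then a normalized form of the FedCLG-C update.

### B. FedCal-S

Here $g$ must be a combination of client gradients. If $N/M\le n_0$, the server waits until every client has reported $\nabla f_i(x)$ and takes the average.

Otherwise it uses the fact that similar clients estimate gradient *differences* well. If the gradients of $f$ at some points average to nearly zero, then $\nabla f(z)$ is nearly the average of its differences from them. The server finds such points as follows.

Let $k=nE$, $\ell=r/E$ and $G=\theta\sqrt k$. An *attempt* starts from the current point $z$ with $v=0$ and repeats the following iteration.

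1. If $v=0$, put $y=z$ and go to step 3. Otherwise put $\varphi(t)=f(z-t\operatorname{dir}(v))+\theta t$.
2. If $\varphi(\ell)\le\varphi(0)$, move $z$ to $z-\ell\operatorname{dir}(v)$ and end the iteration, calling it *productive*. Otherwise bisect $[0,\ell]$, keeping $t_1<t_2$ with $\varphi(t_1)\le\varphi(0)<\varphi(t_2)$, until $t_2-t_1\le\theta/L$. Put $y=z-t_1\operatorname{dir}(v)$.
3. If $\|\nabla f(y)\|>G$, move $z$ to $y-\min\{\ell,G/L\}\operatorname{dir}(\nabla f(y))$. This iteration is also *productive*. Otherwise move $z$ to $y$, add $\nabla f(y)$ to $v$, and call the iteration *recorded*.

After $k$ productive iterations the attempt fails, and a new one starts from the current point. After $k$ recorded iterations it succeeds.

Let $z_0,\dots,z_J$ be the successive values of $z$ in the successful attempt. Let $I\subseteq\{1,\dots,J\}$ index the recorded iterations, and put $w_j=|\{l\in I:l<j\}|/k$. Split $1,\dots,J$ into $\lceil J/E\rceil$ consecutive groups of size at most $E$. Assign each group to a fresh cohort, and write $\mathcal S_j$ for the cohort responsible for $j$. Calibration returns $z_J$ and

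$$g=\sum_{j=1}^J\frac{w_j}{M}\sum_{i\in\mathcal S_j}\big(\nabla f_i(z_j)-\nabla f_i(z_{j-1})\big).\tag{2}$$

Each of these rounds uses at most $E+1$ start points, and $g\in\mathcal G^c$. So FedCal-S is a server-side protocol.

### C. Comparison with Existing Corrections

SCAFFOLD and FedVARP estimate the global gradient by averaging over clients. Formula (2) averages over locations, and the server's data serve only to choose them. Any linear term in a client's loss cancels in (2). This is why its accuracy depends neither on $N$ nor on gradient dissimilarity.

## V. Convergence Analysis of FedCal

Both theorems hold under Assumptions 1 and 2, with the parameters and the cap on rounds given in the appendices.

**Theorem 2.** *With a noisy server and $a=\sigma^2/(m_s\epsilon^2)$, FedCal-C gives*

$$T_C=O\big(1+\rho+a+\rho\sqrt{a/M}\big).$$

*Proof.* See Appendix B. ∎

**Theorem 3.** *With an exact server, FedCal-S gives*

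$$T_S=O\Big(\big(1+\rho+\min\{P,\Pi\}\big)\log(2NE)\Big).$$

*Proof.* See Appendix C. ∎

**Corollary 2.** *With an exact server and under the conditions of Theorem 1,*

$$T_C=\Theta(1+\rho),\qquad T_S=\tilde\Theta\big(1+\rho+\min\{P,\Pi\}\big),$$

*where $\tilde\Theta$ hides at most a factor $\log(2NE)$. For fixed $\delta>0$ and all sufficiently small $\epsilon$,*

$$\frac{T_S}{T_C}=\tilde\Theta\left(1+\min\left\{\frac{\sqrt N}{M},\Big(\frac{L}{\delta ME^2}\Big)^{1/3}\right\}\right).$$

**Remark 3.** Client-side correction removes the participation cost $P$, whereas server-side correction only caps it at $\Pi$. By Theorems 1 and 2, a noisy server with $\sigma^2/m_s=O(\epsilon^2)$ that shares its gradient keeps this advantage over an exact server that does not.

**Remark 4.** The gap concerns clients that take many more steps than the server. FedCal uses $K=O(1+\min\{L/\delta,\kappa\})$ local steps. If $E^2\delta>L$, the case excluded from Theorem 1, then $\Pi=O(1+\rho)$. With an exact server the two upper bounds then agree up to the logarithm.

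**Remark 5.** The obstruction relies on non-convexity. Suppose that $f_i+\frac\lambda2\|\cdot\|^2$ is strongly convex, with $\lambda>0$, and let the server broadcast $x$ and $x'=x-\nabla f(x)/\lambda$. Up to a constant,

$$f_i(y)-\langle\nabla f_i(x),y\rangle+\tfrac\lambda2\|y-x'\|^2=f_i(y)+\langle\nabla f(x)-\nabla f_i(x),y\rangle+\tfrac\lambda2\|y-x\|^2.$$

Gradient descent on the left side, started at $x'$, obeys the server-side rule. It converges to the minimizer of the corrected subproblem on the right. This identity is familiar from proximal variance reduction [23], [24]. Without convexity, the starting point determines which stationary point the client reaches.

## VI. Conclusion

For non-convex hybrid FL, extra uploads cannot replace sending the server's gradient to the clients. With an exact server, we determined the cost of withholding it up to a logarithm.

The lower bound concerns linear-span protocols, so it does not cover coordinate-wise optimizers or clients that decode the server's gradient from the broadcast models. The matching server-side upper bound uses exact server values and gradients, and broadcasts several vectors. We have not determined the exact server-side complexity for a noisy server, or for stateless clients that receive a single model. Theorem 1 applies to both cases.

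## Appendix A: Proof of Theorem 1

### The instance

Fix integers $n,B\ge1$ and $1\le\nu\le N/2$. Put $p=\nu/N$ and $k=24En$.

Define a staircase $\psi$ by $\psi(0)=0$ and the $1$-periodic derivative

$$\psi'(t)=2k\sin^2(\pi kt)\ \text{ on }[0,1/k],\qquad \psi'(t)=0\ \text{ on }[1/k,1].$$

Then $\psi(t+1)=\psi(t)+1$, $|\psi(t)-t|\le1$, and $\psi'$ is $2\pi k^2$-Lipschitz.

Let $u=(1,\dots,1)/\sqrt k\in\mathbb R^k$. For $y\in\mathbb R^k$ put

$$t_j(y)=\sqrt k\,y_j-\frac jk,\qquad h(y)=\frac1k\sum_{j=1}^k\psi(t_j(y)),\qquad A(y)=\frac1k\sum_{j=1}^k\cos(2\pi t_j(y)).$$

Call coordinate $j$ *active* if $t_j(y)\in(0,1/k)+\mathbb Z$. We use two properties.

**(P1)** We have $\partial_jh(y)=0$ unless $j$ is active. In particular, $\nabla h(0)=0$.

**(P2)** If the coordinates of $y$ outside a set $J$ are all equal, then at most one of them is active, and $|A(y)|\le2|J|/k$.

The first part of (P2) holds because the $k$ shifted intervals are disjoint modulo $1$. The second holds because $\sum_j\cos(2\pi(t-j/k))=0$ for every $t$.

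Let $\gamma(t)$ equal $0$ for $t\le\frac14$, equal $1$ for $t\ge\frac12$, and equal $\sin^2(2\pi(t-\frac14))$ in between. Put $\Gamma=\gamma\circ A$ and $\omega(t)=\sin(160t)/160$. Since $\|\nabla A\|\le2\pi$ and $\|\nabla^2A\|\le4\pi^2$, we have $\|\nabla\Gamma\|<40$, and $\Gamma$ is $O(1)$-smooth.

For $x=(x^1,\dots,x^B)\in(\mathbb R^k)^B$ define $R_1(x)=-\langle u,x^1\rangle$ and

$$R_b(x)=-\langle u,x^b\rangle+\big(1-\Gamma(x^{b-1})\big)\,\omega(\langle u,x^b\rangle),\qquad 2\le b\le B.$$

From $\omega(0)=0$ and $\omega'(0)=1$ we get a third property.

**(P3)** If $b\ge2$, $x^b=0$ and $A(x^{b-1})\le\frac14$, then $\nabla R_b(x)=0$.

Let $F_0(x)=\sum_bh(x^b)$. Give $\nu$ clients the loss $F_0+p^{-1}\sum_{b\text{ odd}}R_b$, and another $\nu$ the loss $F_0+p^{-1}\sum_{b\text{ even}}R_b$. These clients are *special*. All others have loss $F_0$. The client losses $F_1,\dots,F_N$ average to $F=F_0+\sum_bR_b$.

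**Lemma 1.** *There is an absolute constant $C_0\ge1$ such that the following hold.*

*(a) $F(0)-\inf F\le3B$, and $F$ is $C_0k^2$-smooth.*

*(b) Assumption 2 holds with constant $C_0/\sqrt p$, and with constant $0$ if $B=1$. Moreover, $\frac1N\sum_i\|\nabla F_i-\nabla F\|^2=O(B/p)$.*

*(c) If $A(x^B)<\frac12$, then $\|\nabla F(x)\|>\frac15$.*

*Proof.* (a) Up to a constant, $h(y)-\langle u,y\rangle$ is the average of the numbers $\psi(t_j)-t_j\in[-1,1]$. Together with $|\omega|\le1/160$, this bounds the gap. The function $F_0$ is separable and $2\pi k^2$-smooth. Each $R_b$ is $O(1)$-smooth and $O(1)$-Lipschitz. Terms of equal parity involve disjoint blocks, so each parity sum is $O(1)$-smooth and $O(\sqrt B)$-Lipschitz.

(b) The difference $F_i-F$ is $O(1/p)$-smooth for a fraction $2p$ of the clients and $O(1)$-smooth for the rest. The mean square of these constants is $O(1/p)$. The gradient bound follows in the same way. If $B=1$, all the differences are linear.

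(c) Take the first $b$ with $A(x^b)<\frac12$. Either $b=1$ or $\Gamma(x^{b-1})=1$, so

$$\nabla_{x^b}F=\nabla h(x^b)-u-\omega(\langle u,x^{b+1}\rangle)\nabla\Gamma(x^b).$$

The last term is absent if $b=B$, and otherwise has norm at most $\frac14$.

Let $q$ be the fraction of inactive coordinates of $x^b$. An active coordinate has $\cos(2\pi t_j)\ge\cos(\pi/12)>0.96$. Hence $\frac12>0.96(1-q)-q$, which gives $\sqrt q>0.48$. By (P1), $\|\nabla h(x^b)-u\|\ge\sqrt q$. Therefore $\|\nabla F(x)\|>0.23$. ∎

Now set $f_i(x)=5\epsilon\lambda F_i(x/\lambda)$ with $\lambda=\Delta/(15\epsilon B)$. The gap is then at most $\Delta$. Gradients are multiplied by $5\epsilon$ and smoothness constants by $75\epsilon^2B/\Delta$. With $c_0=1/(75C_0)$, Assumptions 1 and 2 hold provided that

$$Bk^2\le c_0\kappa,\qquad\text{and either } B=1\text{ or }B\le c_0\rho\sqrt p.\tag{3}$$

Scaling preserves spans, so we continue in the unscaled coordinates. By Lemma 1(c), a protocol fails whenever $A(\hat x^B)<\frac12$.

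### Progress of a protocol

Let $U_b$ be the space of vectors supported on the first $b$ blocks, taken to be the whole space for $b\ge B$.

**Lemma 2.** *Consider at most $n$ consecutive rounds of a server-side protocol. Suppose that initially $\mathcal G\subseteq U_{b-1}$, where $1\le b\le B$.*

*(a) If no special client is sampled, then at the end every $x\in\mathcal G$ lies in $U_b$ and satisfies $A(x^b)\le\frac14$.*

*(b) If no special client is sampled before the last round, then at the end $\mathcal G\subseteq U_{b+1}$.*

*For $n=1$, part (b) also holds for client-side protocols.*

*Proof.* For $J\subseteq\{1,\dots,k\}$, let $W_J$ be spanned by $U_{b-1}$ and the coordinates $J$ of block $b$. Let $V_J$ be spanned by $W_J$ and the copy of $u$ in block $b$. Starting from $J=\emptyset$, we maintain

$$\mathcal G^c\subseteq W_J,\qquad\mathcal G\subseteq V_J.\tag{4}$$

Every query point or start point chosen by the server lies in $V_J$, so its block-$b$ coordinates outside $J$ are equal. By (P2), at most one of them is active, and we add that index to $J$. Throughout,

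$$|J|\le(2E+1)n\le k/8.$$

By (P2) again, $A(x^b)\le\frac14$ on $V_J$.

Consider a server query at $x$. After $J$ is updated, (P1) gives $\nabla F_0(x)\in W_J$. The gradients of $R_1,\dots,R_b$ lie in $V_J$. The gradients of the later terms vanish by (P3) and $A(0)=0$. So (4) is preserved.

Consider a client that is not special. By induction on its queries, each of them lies in $x+W_J$ for some start point $x$. In block $b$, such a query agrees with $x$ outside $J$, where no coordinate is active. Its later blocks vanish. Thus its gradient lies in $W_J$. This preserves (4) and proves (a).

For (b), the argument above shows that $\mathcal G\subseteq U_b$ when the clients begin the last round. A client whose loss omits $R_{b+1}$ has gradients in $U_b$ at all points of $U_b$, by (P1) and (P3). A client whose loss includes $R_{b+1}$ omits $R_{b+2}$, so it has gradients in $U_{b+1}$ at all points of $U_{b+1}$. Hence no client leaves $U_{b+1}$. This last step allows the clients to use all of $\mathcal G$, which proves the final claim. ∎

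### The bound common to both classes

At least one round is needed, as the instance $f_i(x)=\frac L2x^2+2\epsilon x$ shows.

Next take $n=1$, $\nu=\lfloor N/2\rfloor$ and $B=\lfloor c_0\rho/576\rfloor$, and suppose $B\ge1$. Since $p\ge\frac13$ and $\rho E^2\le\kappa$, condition (3) holds. By Lemma 2(b), $\mathcal G\subseteq U_{2T}$ after $T$ rounds. If $2T<B$, then $\hat x^B=0$ and the protocol fails. Therefore $T_S\ge T_C=\Omega(1+\rho)$.

### The server-side bound

Let $\bar n=\min\{N/M,n_0\}$ and $n=\lfloor c_1\bar n\rfloor$, where $c_1\le1/32$ is a small absolute constant. By (1), it suffices to prove $T_S=\Omega(\Phi(\bar n))$. If $n=0$, this follows from the common bound.

Otherwise take $\nu=\lfloor N/(32Mn)\rfloor\ge1$, so that

$$\frac1{64Mn}\le p\le\frac1{32Mn}.$$

Call a round *special* if its cohort contains a special client. Each round is special with probability at most $2pM\le1/(16n)$.

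Let $B_*=\lfloor c_0\rho\sqrt p\rfloor$. Take $B=B_*$ if $B_*\ge8$, and $B=1$ otherwise. Since $n\le c_1n_0$,

$$Bk^2\le576E^2n^2\max\Big\{1,\frac{\rho}{\sqrt{Mn}}\Big\}\le576\,c_1^{3/2}\kappa.$$

So (3) holds when $c_1$ is small enough.

Suppose first that $B=1$. With probability at least $15/16$, none of the first $n$ rounds is special. By Lemma 2(a), a protocol with at most $n$ rounds then fails.

Suppose now that $B\ge8$ and $T\le nB/8$. Let $Z$ be the number of special rounds. Then $\mathbb EZ\le B/128$, so $Z<B/8$ with probability at least $15/16$. Cut the run into segments, ending a segment after $n$ rounds or after a special round, whichever comes first. On this event the number of segments is at most

$$1+T/n+Z<3B/8.$$

By Lemma 2(b), each segment adds at most two blocks. Hence $\hat x^B=0$, and the protocol fails.

In both cases

$$T_S=\Omega\big(n(1+\rho\sqrt p)\big)=\Omega\big(\bar n+\rho\sqrt{\bar n/M}\big).$$

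Together with the common bound, this proves the theorem. ∎

For Remark 2, all these instances have $B/p\le64MnB\le64M\kappa$ by (3). Lemma 1(b) then bounds the mean-square gradient dissimilarity by $O(\epsilon^2M\kappa)=O(ML\Delta)$.

## Appendix B: Proof of Theorem 2

We use a standard fact about sampling without replacement. If $X_1,\dots,X_N$ sum to zero and $\|X_i\|\le\delta_is$, then a fresh cohort $\mathcal S$ satisfies

$$\mathbb E\,\frac1M\sum_{i\in\mathcal S}X_i=0,\qquad \mathbb E\Big\|\frac1M\sum_{i\in\mathcal S}X_i\Big\|^2\le\frac{\delta^2s^2}{M}.\tag{5}$$

Define

$$r_n=\min\left\{\frac\theta\delta,\ \frac\theta\delta\sqrt{\frac Mn},\ \frac\Delta\epsilon\right\},\qquad\text{so that}\qquad n+\frac{\Delta}{r_n\theta}=O(\Phi(n)).\tag{6}$$

Say that a calibration has *overhead* $\Lambda\ge1$ if, from any $x$, it returns $(z,g)$ such that $D=f(x)-f(z)\ge0$ and, conditionally on the past,

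$$\mathbb E\|g-\nabla f(z)\|\le6\theta,\qquad \mathbb E[\text{rounds}]\le\Lambda n\Big(1+\frac{\mathbb ED}{nr\theta}\Big).$$

**Lemma 3.** *If $r\le r_n$ and the calibration has overhead $\Lambda$, then Algorithm 1, capped at $O\big(\Lambda(n+\Delta/(r\theta))\big)$ rounds, succeeds with probability at least $2/3$.*

*Proof.* First run the algorithm without a cap. Within an epoch, the errors added by the updates of $g$ are martingale differences. Since $\|y_K-x\|\le r$, inequality (5) bounds the second moment of each partial sum by $n\delta^2r^2/M\le\theta^2$. So $\mathbb E\|g-\nabla f(x)\|\le7\theta$ whenever local training starts.

During local training, the vector $v_j=\nabla f_i(y_j)-\nabla f_i(x)+g$ satisfies

$$\|v_j-\nabla f(y_j)\|\le e:=\|g-\nabla f(x)\|+\delta_ir.$$

The client $i$ is uniform, so $\mathbb Ee\le8\theta$. We also have $\langle\nabla f(y_j),\operatorname{dir}(v_j)\rangle\ge\|\nabla f(y_j)\|-2e$, including when $v_j=0$. Since $r/K\le\theta/L$, smoothness gives

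$$f(y_{j+1})\le f(y_j)-\frac rK\Big(\|\nabla f(y_j)\|-2e-\frac\theta2\Big).$$

Let $D_{\rm tot}$ be the total decrease of $f$ during calibrations. Summing over all steps and taking expectations yields

$$\mathbb ED_{\rm tot}+Hnr\,\mathbb E\|\nabla f(\hat x)\|\le\Delta+16.5\,Hnr\theta\le18\,Hnr\theta.$$

Hence $\mathbb E\|\nabla f(\hat x)\|\le18\theta=\epsilon/6$, so the output fails with probability at most $1/6$. The expected number of rounds is at most $2nH+19\Lambda nH$. A cap at six times this number is exceeded with probability at most $1/6$. Finally, $nH\le n+\Delta/(r\theta)$. ∎

For FedCal-C take $n=\max\{1,\lceil\sigma^2/(m_s\theta^2)\rceil\}$ and $r=r_n$. The averaged server gradient has mean-square error at most $\theta^2$, and $D=0$, so the overhead is $1$. Lemma 3 and (6) give $T_C=O(\Phi(n))=O(\Phi(a))$. ∎

## Appendix C: Proof of Theorem 3

### The case $N/M\le n_0$

Take $n=\lceil N/M\rceil$ and $r=r_n$. After $t$ rounds, some client is still unseen with probability at most $Ne^{-tM/N}$. Calibration therefore takes at most $1+(N/M)(1+\ln N)$ rounds in expectation, and it returns the exact gradient. Its overhead is $O(\log 2N)$. Lemma 3 gives $O(\Phi(N/M)\log2N)$ rounds.

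### The case $n_0<N/M$

Take $n=\lceil n_0\rceil\le N$ and $r=\min\{r_n,nE^2\theta/L\}$. Then $\ell\le k\theta/L$. We verify that the calibration of Section IV-B has overhead $O(\log2k)$.

*Descent.* No iteration increases $f$, and each moves $z$ by at most $2\ell$. A productive move in step 2 decreases $f$ by at least $\theta\ell$. A productive move in step 3 has length $s=\min\{\ell,G/L\}$ and decreases $f$ by at least

$$Gs-\frac{Ls^2}2\ge\frac{Gs}2=\frac12\min\Big\{G\ell,\frac{k\theta^2}{L}\Big\}\ge\frac{\theta\ell}2.$$

A failed attempt therefore decreases $f$ by at least $k\theta\ell/2=nr\theta/2$. Since $f$ is bounded below, some attempt succeeds. The number of failed attempts is at most $2D/(nr\theta)$.

*Rounds.* An attempt has fewer than $2k$ iterations. Each uses at most $2+\lceil\log_2k\rceil$ queries, because $\ell\le k\theta/L$. At $E$ queries per round, an attempt takes $O(n\log2k)$ rounds. Forming (2) takes at most $2n$ more.

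*The recorded gradients.* After a bisection, $\varphi(t_2)>\varphi(t_1)$, so $\varphi'$ is positive somewhere in $[t_1,t_2]$. As $\varphi'$ is $L$-Lipschitz, $\varphi'(t_1)\ge-\theta$. Equivalently,

$$\langle\nabla f(y),v\rangle\le2\theta\|v\|,$$

and this also holds when $v=0$. Let $v_j$ be the value of $v$ after $j$ recorded iterations. Then

$$\|v_j\|^2\le(\|v_{j-1}\|+2\theta)^2+G^2.$$

Induction and the triangle inequality in $\mathbb R^2$ give

$$\|v_j\|\le\sqrt{\big(2\theta j+G\sqrt{j-1}\big)^2+G^2}\le2\theta j+G\sqrt j.$$

In particular, $\|v_k\|/k\le3\theta$.

*Accuracy of (2).* Condition on the server's path, which is independent of the cohorts used in (2). Telescoping gives

$$\mathbb Eg=\sum_{j=1}^Jw_j\big(\nabla f(z_j)-\nabla f(z_{j-1})\big)=\frac1k\sum_{l\in I}\big(\nabla f(z_J)-\nabla f(z_l)\big)=\nabla f(z_J)-\frac{v_k}k.$$

Within one group, the weighted sum reported by client $i$ differs from its population mean by at most $2E\ell\delta_i=2r\delta_i$. There are at most $2n$ groups, with independent cohorts. By (5),

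$$\mathbb E\|g-\mathbb Eg\|^2\le\frac{8n\delta^2r^2}{M}\le8\theta^2.$$

Thus $\mathbb E\|g-\nabla f(z_J)\|\le(3+\sqrt8)\theta<6\theta$, and the overhead is $O(\log2k)=O(\log 2NE)$.

Finally, (6) and (1) give

$$n+\frac{\Delta}{r\theta}=O\Big(\Phi(n)+\frac{\kappa}{nE^2}\Big)=O(\Phi(n_0)).$$

By Lemma 3, the two cases together take $O\big(\Phi(\min\{N/M,n_0\})\log2NE\big)$ rounds. Equation (1) completes the proof. ∎
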